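# Sharp Last-Iterate Rates for Hierarchical Optimization-Derived Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Optimization-Derived Learning (HODL) trains a model whose layers are projected steps of a non-expansive operator, aggregated with gradient steps on a loss. Its convergence theorem, due to Liu, Liu, Zeng, Zhang and Zhang, bounds the squared fixed-point residual of the $K$-th iterate by $O(K^{-1/8}\sqrt{\ln K})$, uniformly in the learning variable. For the same iteration, and under weaker assumptions, we prove the bound $O(K^{-1/2-1/(2n)})$ in dimension $n$. We also construct, for even $n\ge4$, an instance whose squared residual is at least $cK^{-1/2-3/n}$. Hence the best exponent valid in all dimensions is exactly $1/2$, and the gain in dimension $n$ has order $1/n$. We then determine the effect of curvature. On $q$-uniformly convex constraint sets the optimal dimension-free rate is $K^{-q/(2q-2)}$, which is $1/K$ for a ball. The lower bounds also show that the best-iterate guarantee for projected Krasnoselskii–Mann iterations does not extend to the last iterate, which settles a question of Kwon for this iteration.

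## 1 Introduction

Optimization-Derived Learning (ODL) obtains a deep model by unrolling an iterative solver with trainable parameters. In the hierarchical formulation of Liu et al. [1], [2], the solver looks for a fixed point of a non-expansive operator, and a loss selects among the fixed points. Their solution strategy, called aHODL, mixes an operator step with a small gradient step and projects the result onto a compact convex set $U$.

The output of the unrolled model is the last iterate. A basic question is therefore how nearly this iterate solves the fixed-point equation. The estimate must be uniform in the learning variable, because that variable changes during training. The only rate in the main theorem of [1] is an estimate of this kind. We improve it and determine how far it can be improved. Table 1 summarizes the results.

**Table 1.** Bounds on the squared fixed-point residual after $K$ steps.

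| Source | Iteration | Iterate | Set $U$ | Bound |
|---|---|---|---|---|
| [1], [2] | aHODL | last | any | $O(K^{-1/8}\sqrt{\ln K})$ |
| [6] | projected KM, no loss | best | any | $O(K^{-1})$ |
| [7] | accelerated splitting | last | any | $O(K^{-a})$, $a<1$ |
| This work | aHODL | last | any, dimension-free | $\Theta(K^{-1/2})$ |
| This work | aHODL | last | any, in $\mathbb R^n$ | $K^{-1/2-\Theta(1/n)}$ |
| This work | aHODL | last | $q$-uniformly convex, dimension-free | $\Theta(K^{-q/(2q-2)})$ |
| This work | aHODL | last | ball | $\Theta(K^{-1})$ |

### 1.1 Related Works

Methodologically, aHODL descends from hybrid steepest descent [4] and bilevel descent aggregation [3]. Faster rates are known under additional structure. Sabach and Shtern [8] treat a strongly convex loss. Chen et al. [5] improve the rate of [3] when the lower level is a convex minimization problem with quadratic growth. Faster rates are also known for other algorithms or outputs. Samadi and Yousefian [9] bound gap functions at averaged iterates. Boţ, Chenchene and Hulett [7] obtain, for an accelerated method, a last-iterate gap bound that implies the entry in Table 1. These works do not identify the rate of aHODL in the setting of [1].

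Theoretically, the closest work concerns the Krasnoselskii–Mann (KM) iteration. Without a projection, its squared residual is $O(1/K)$ [10], [11]. Kwon [6] proved the same bound for the best iterate of projected KM when the operator need not map $U$ into itself, and asked about a last-iterate analogue. The difficulty is that the projection can cancel most of the residual, so a short step does not imply an equally small residual.

A related difficulty arises for cyclic projections onto subspaces. Evron et al. [12] converted a $K^{-1/2}$ bound on the step into a $K^{-1/2}$ bound on squared distances, and our basic dimension-free estimate follows that pattern. In their setting the bound was later improved to order $1/K$ [13]. We show that no such improvement exists here.

### 1.2 Our Contributions

- We raise the exponent in the main theorem of [1] from $1/8$ to $\frac12+\frac1{2n}$ without changing the algorithm. The bound needs neither convexity of the loss nor an upper limit on the initial step size.
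- We prove the exponent $\frac12+\frac1{2(q-1)}$ for $q$-uniformly convex $U$, with no error bound and no condition on where the fixed points lie in $U$.
- We show that the second exponent is optimal for every $q\ge2$, and that the first has the correct limit and the correct order in $1/n$. The rate $1/K$ already fails in dimension eight.
- We show that no preset sequence of relaxation parameters avoids the $K^{-1/2}$ barrier, whereas averaging the iterates does.

## 2 The Algorithmic Framework

### 2.1 The HODL Problem

Let $\mathcal D(\cdot,\omega)$ be an operator on $\mathbb R^n$ depending on a learning variable $\omega\in\Omega$. For $\alpha\in(0,1)$, put $\mathcal T=(1-\alpha)I+\alpha\mathcal D$. The problem studied in [1] is

$$\min_{\omega\in\Omega}\varphi(\omega),\qquad \varphi(\omega)=\inf\{\ell(u,\omega):u\in U,\ u=\mathcal T(u,\omega)\}.$$

### 2.2 The Solution Strategy

Let $G_\omega$ be a positive definite matrix, and let $P$ be the projection onto $U$ in the norm $\|u\|_{G_\omega}=(u^\top G_\omega u)^{1/2}$. Starting from $u^0\in U$, the inner loop computes

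$$u^k=P\Big(\mu\big(u^{k-1}-s_kg(u^{k-1},\omega)\big)+(1-\mu)\mathcal T(u^{k-1},\omega)\Big),\qquad s_k=\frac{s}{k+1},\tag{1}$$

where $g=G_\omega^{-1}\nabla_u\ell$. The case $\mu\in(0,1)$ is aHODL. The case $\mu=0$ is the simplified strategy sHODL, which is projected KM. The outer loop minimizes $\ell(u^K(\omega),\omega)$ over $\omega$.

## 3 Theoretical Analysis

We first state the upper bounds, then the lower bounds, and finally two results on other step sizes and outputs. All proofs are in the appendices. The Euclidean norm is written $|\cdot|$.

### 3.1 Approximation Quality Analysis

**Assumption 3.1.** The set $\Omega$ is compact, and $U$ is compact and convex. For each $\omega$, the set $U$ contains a fixed point of $\mathcal T(\cdot,\omega)$. The loss $\ell$ is continuous on $\mathbb R^n\times\Omega$ and $L_\ell$-smooth in $u$.

**Assumption 3.2.** There are matrices $G_{ub}\succeq G_{lb}\succ0$ such that, for each $\omega$, we have $G_{ub}\succeq G_\omega\succeq G_{lb}$ and $\mathcal D(\cdot,\omega)$ is non-expansive in $\|\cdot\|_{G_\omega}$.

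These are the assumptions of [1] without convexity and lower boundedness of $\ell$. The requirement that a fixed point lie in $U$ is implicit there, since otherwise the residual cannot tend to zero.

Let $R$, $M$ and $L$ be upper bounds, uniform in $\omega$ and measured in $\|\cdot\|_{G_\omega}$, for the diameter of $U$, the norm of $g$ on $U$, and the Lipschitz constant of $g$. They are finite. For $M$, note that $|\nabla_u\ell(u,\omega)|$ is at most $L_\ell/2$ plus the oscillation of $\ell(\cdot,\omega)$ on the unit ball around $u$.

We study the quantity

$$\mathcal R_K(\omega)=\|u^K(\omega)-\mathcal T(u^K(\omega),\omega)\|_{G_{lb}}^2 .$$

Theorem 3.1 of [1] gives $\mathcal R_K(\omega)\le C\big((1+\ln(1+K))K^{-1/4}\big)^{1/2}$ for convex $\ell$ and $s<\lambda_{\min}(G_{lb})/L_\ell$.

For $q\ge2$ and $\kappa>0$, we call $U$ *$(\kappa,q)$-uniformly convex* if

$$\nu^\top(u-v)\ge\kappa|\nu|\,|u-v|^q\quad\text{for all }u,v\in U\text{ and all outer normals }\nu\text{ to }U\text{ at }u.\tag{2}$$

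This is the scaling inequality used in the analysis of Frank–Wolfe methods [14]. Balls and ellipsoids satisfy it with $q=2$.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\{u^k(\omega)\}$ be generated by (1) with $\mu\in[0,1)$ and $s>0$.*

*(1) There is $C$, depending only on $\alpha,\mu,s,R,M,L$, such that for all $K\ge1$,*

$$\sup_{\omega\in\Omega}\mathcal R_K(\omega)\le C\,K^{-\frac12-\frac1{2n}}.$$

*(2) If $U$ is $(\kappa,q)$-uniformly convex, then for all $K\ge1$,*

$$\sup_{\omega\in\Omega}\mathcal R_K(\omega)\le C'K^{-\frac12-\frac1{2(q-1)}},$$

*where $C'$ depends in addition only on $\kappa$, $q$, $\lambda_{\min}(G_{lb})$ and $\lambda_{\max}(G_{ub})$.*

Neither constant depends on $n$. Since the iteration is unchanged, the qualitative conclusions of [1] are unaffected.

Part (1) rests on recurrence. In $\mathbb R^n$ a long bounded trajectory must nearly repeat itself, and non-expansiveness preserves a near repetition until the last step. A large final residual would therefore have occurred many times before. Part (2) rests on confinement. A large final residual produces a large normal vector, and on a curved set this confines the preceding trajectory to a small region.

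### 3.2 Optimality Analysis

The next theorem uses instances with $G_\omega=I$, $\ell\equiv0$ and $R\le3$. They satisfy the assumptions of [1] as well as ours.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $\mu\in[0,1)$. There are $c>0$ and $K_0$, depending only on $\alpha$ and $\mu$, with the following properties.*

*(1) For every $n\ge4$ there is a single instance in $\mathbb R^n$, with $\mathcal D$ jointly continuous, such that for all $K\ge K_0$,*

$$\sup_{\omega\in\Omega}\mathcal R_K(\omega)\ge c\,K^{-\frac12-\frac{3}{2\lfloor n/2\rfloor}}.$$

*(2) For every $q\ge2$ there is $\kappa_q>0$ such that, for each $K\ge K_0$, some instance of dimension $2\lceil\ln K\rceil+2$ with a $(\kappa_q,q)$-uniformly convex set $U$ satisfies*

$$\mathcal R_K\ge c\,K^{-\frac12-\frac1{2(q-1)}}.$$

*(3) For every $n\ge2$ there is a single instance, with $U$ the unit ball, such that $\sup_\omega\mathcal R_K(\omega)\ge c/K$ for all $K\ge K_0$.*

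Let $e_n$ be the supremum of the exponents $e$ such that every instance in $\mathbb R^n$ has $\sup_\omega\mathcal R_K(\omega)=O(K^{-e})$. The two theorems give, for $n\ge2$,

$$\frac12+\frac1{2n}\ \le\ e_n\ \le\ \min\Big\{1,\ \frac12+\frac3{2\lfloor n/2\rfloor}\Big\}.\tag{3}$$

In particular $e_8\le7/8$. The dimension-free rate $K^{-1/2}$ is attained, up to a constant factor, once $n\ge\ln K$.

### 3.3 Other Step Sizes and Outputs

Changing the relaxation parameters does not improve the dimension-free rate, even when the horizon is known.

**Proposition 3.1.** *For every $K\ge1$ and $\beta_1,\dots,\beta_K\in[0,1]$, there are a linear non-expansive map $\mathcal D$ on $\mathbb R^{K+2}$, a compact convex set $U\ni0$ and a unit vector $u^0\in U$ such that the iteration $u^k=P((1-\beta_k)u^{k-1}+\beta_k\mathcal Du^{k-1})$ satisfies*

$$|u^K-\mathcal Du^K|^2\ge\binom{2K}{K}4^{-K}\ge\frac1{2\sqrt K}.$$

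Averaging the iterates of (1) does improve it. The following complement is a standard regret calculation in the spirit of [6], [9].

**Proposition 3.2.** *In the setting of Theorem 3.1, let $\mu>0$ and let $\ell(\cdot,\omega)$ be convex. For $1\le h\le K/2$, let $\bar u$ be the average of $u^h,\dots,u^{K-1}$ with weights proportional to $s_{h+1},\dots,s_K$. Then, uniformly in $\omega$,*

$$\|\bar u-\mathcal T(\bar u,\omega)\|_{G_{lb}}^2\le\frac{C}{h\ln(K/h)},\qquad \ell(\bar u,\omega)-\varphi(\omega)\le\frac C{\ln(K/h)}.$$

## 4 Applications

**Unrolling depth.** To guarantee $\mathcal R_K\le\varepsilon$, the bound of [1] requires about $\varepsilon^{-8}$ layers. Theorem 3.1 requires $O(\varepsilon^{-2n/(n+1)})$ layers in general and $O(\varepsilon^{-1})$ layers when $U$ is a ball. The choice $h=\lfloor K/2\rfloor$ in Proposition 3.2 gives the latter count for any $U$, at the price of changing the output.

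**Choice of the constraint set.** The operator in Theorem 3.2(1) consists of linear maps and one ReLU unit, and only one flat face of $U$ is active. The same example therefore works on a box, such as a range constraint on pixel values. When $U$ serves only to keep the iterates bounded, a ball gives a strictly better worst-case rate.

## 5 Conclusions

We have determined the optimal dimension-free last-iterate rate of aHODL, both for general convex sets and for each order of uniform convexity. In fixed dimension we have determined the correction to the exponent up to a constant factor. The two corrections in (3) differ by a factor of about six, and the exact value of $e_n$ remains open.

## Appendix A: Proof of Theorem 3.1

Fix $\omega$ and omit it from the notation. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $G_\omega$-norm and inner product. Put

$$\beta=(1-\mu)\alpha,\qquad F=\beta(I-\mathcal D),\qquad \eta_k=\mu s_k .$$

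Then (1) becomes

$$u^{k+1}=P\big(u^k-F(u^k)-\eta_{k+1}g(u^k)\big),$$

and $\mathcal R_K\le(1-\mu)^{-2}\|F(u^K)\|^2$. Write $F^k=F(u^k)$ and $d^k=u^{k+1}-u^k$, and fix $p\in U$ with $F(p)=0$.

Positive constants $c,C$ may change from line to line and have the dependence stated in the theorem. Since $\|F\|\le2R$ on $U$, we may assume $K\ge256$.

### A.1 Comparing two steps

**Lemma A.1.** *Let $u^+=P(u-F(u)-a)$, $v^+=P(v-F(v)-b)$ and $\varepsilon=\|a-b\|$. Then $\|u^+-v^+\|\le\|u-v\|+\varepsilon$, and*

$$\frac{1-\beta}4\Big(\|F(u)-F(v)\|^2+\|(u^+-u)-(v^+-v)\|^2\Big)\le\|u-v\|^2-\|u^+-v^+\|^2+2\varepsilon(\|u-v\|+\varepsilon).\tag{4}$$

*Proof.* Let $\Delta$ denote the difference between corresponding quantities in the two steps, and let $\nu$ be the vector removed by the projection. The map $I-F$ is $\beta$-averaged and $P$ is firmly non-expansive [15, Ch. 4]. Hence

$$\|\Delta u-\Delta F\|^2\le\|\Delta u\|^2-(1-\beta)\|\Delta F\|^2,\qquad \|\Delta u^+\|^2+\|\Delta\nu\|^2\le\|\Delta u-\Delta F-\Delta a\|^2 .$$

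This proves the first claim and gives

$$(1-\beta)\|\Delta F\|^2+\|\Delta\nu\|^2\le\|\Delta u\|^2-\|\Delta u^+\|^2+2\varepsilon\|\Delta u\|+\varepsilon^2.$$

Finally, $\|\Delta u^+-\Delta u\|^2\le3(\|\Delta F\|^2+\|\Delta\nu\|^2+\varepsilon^2)$, and (4) follows. ∎

Taking $v=p$ and $b=0$ gives

$$\|u^{i+1}-p\|\le\|u^i-p\|+\frac C{i+1},\qquad c\|F^i\|^2\le\|u^i-p\|^2-\|u^{i+1}-p\|^2+\frac C{i+1}.\tag{5}$$

For two iterates $u^i,u^j$ with $i,j\ge K/4$, the lemma applies with

$$\varepsilon\le C\Big(\frac{\|u^i-u^j\|}{K}+\frac{|i-j|}{K^2}\Big).\tag{6}$$

Define the radius of the final half of the trajectory by

$$r=\max_{K/2\le i\le K+1}\|u^i-u^{K+1}\|,\qquad \varrho=r+K^{-1/2}.$$

**Lemma A.2.** *The following estimates hold.*

*(i) If $K/4\le i\le j$, $\tau\ge0$ and $j+\tau\le K+1$, then $\|u^{j+\tau}-u^j\|\le C(\|u^{i+\tau}-u^i\|+\tau/K)$.*

*(ii) If $3K/4\le i\le K$, then $\|d^i\|\le C\varrho K^{-1/2}$.*

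*(iii) If $3K/4\le i\le K$, then $\|F^K-F^i\|^2\le C(K^{-1/2}\varrho\|u^K-u^i\|+K^{-1})$.*

*(iv) $\|F^K\|^2\le C_1(r^2K^{-1/2}+K^{-1})$ for a constant $C_1$.*

*Proof.* (i) By Lemma A.1 and (6), the numbers $a_j=\|u^{j+\tau}-u^j\|$ satisfy $a_{j+1}\le(1+C/K)a_j+C\tau/K^2$. Iterate this inequality at most $K$ times.

(ii) Let $N=\lfloor\sqrt K\rfloor$ and $0\le\tau<N$. Apply (4) to $u^{i+\tau}$ and $u^i$ for $K/2\le i\le3K/4$. Their distance is at most $2r$, and (6) gives $\varepsilon\le C\varrho/K$. Summing over $i$ yields

$$\sum_i\|d^{i+\tau}-d^i\|^2\le C\varrho^2 .$$

Moreover,

$$d^i=\frac1N\sum_{\tau=0}^{N-1}(d^i-d^{i+\tau})+\frac{u^{i+N}-u^i}{N}.$$

Jensen's inequality now gives $\sum_i\|d^i\|^2\le C\varrho^2+CKr^2/N^2\le C\varrho^2$. So some $i\in[K/2,3K/4]$ has $\|d^i\|\le C\varrho K^{-1/2}$. Apply (i) with $\tau=1$, and use $K^{-1}\le\varrho K^{-1/2}$.

(iii) Apply (4) to $u^K$ and $u^i$, with $\varepsilon\le C/K$. Then use (ii) and

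$$\|u^K-u^i\|^2-\|u^{K+1}-u^{i+1}\|^2\le2\|u^K-u^i\|\big(\|d^K\|+\|d^i\|\big).$$

(iv) Summing (5) over $3K/4\le i\le K$ gives an index in that range with $\|F^i\|^2\le C/K$. Apply (iii), using $\|u^K-u^i\|\le2r$ and $r\le R$. ∎

Since $r\le R$, part (iv) already gives $\|F^K\|^2\le CK^{-1/2}$.

### A.2 Proof of part (1)

Let $\delta=K^{-1/(2n)}$, so that $\delta\ge K^{-1/2}$. We must prove $\|F^K\|^2\le C\delta K^{-1/2}$. By Lemma A.2(iv), we may assume $\delta\le1/4$.

*Step 1: a thin shell.* By (5), the increases of $\|u^i-p\|$ over $K/4\le i\le K/2$ sum to at most $C$. This sequence lies in $[0,R]$, so its total variation is also at most $C$.

The index range contains at least $c/\delta$ disjoint blocks of $\lceil\delta K/8\rceil$ consecutive indices. On one of these blocks, all iterates lie in a shell centred at $p$ with thickness at most $C\delta$ and outer radius at most $R$.

*Step 2: many near repetitions.* Choose a maximal $8R\delta$-separated subset of the iterates in this block, and let $N$ be its size. The open balls of radius $4R\delta$ around its points are disjoint. They lie in a shell of thickness at most $C\delta$ and outer radius at most $2R$. Comparing volumes gives

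$$N\le\frac{Cn\delta(2R)^{n-1}}{(4R\delta)^n}\le Cn(2\delta)^{1-n}\le C\delta^{1-n}.$$

By maximality, the balls of radius $8R\delta$ around these $N$ points cover the iterates of the block. One ball therefore contains $u^i$ for a set $I$ of indices in the block with

$$|I|\ge c\,\delta K\,\delta^{n-1}=c\sqrt K .$$

Put $B=\{i-\min I:i\in I\}\subset[0,\delta K]$. Lemma A.2(i), started at $\min I$, gives

$$\|u^K-u^{K-\tau}\|\le C\delta\qquad(\tau\in B).\tag{7}$$

*Step 3: a repetition with small residual.* Let $\tau_*=\max B$. Sum (5) over $K-\tau_*\le i\le K$. Using (7) and $\|d^K\|\le CK^{-1/2}\le C\delta$, we obtain

$$\sum_{i=K-\tau_*}^K\|F^i\|^2\le C\Big(\|u^{K-\tau_*}-u^{K+1}\|+\frac{\tau_*+1}K\Big)\le C\delta .$$

Since $|B|\ge c\sqrt K$, some $\tau\in B$ satisfies $\|F^{K-\tau}\|^2\le C\delta K^{-1/2}$.

As $K-\tau\ge3K/4$, Lemma A.2(iii) and (7) give $\|F^K-F^{K-\tau}\|^2\le C\delta K^{-1/2}$. The triangle inequality completes the proof. ∎

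### A.3 Proof of part (2)

A vector $\nu$ is normal to $U$ in the $G_\omega$-inner product exactly when $G_\omega\nu$ is a Euclidean normal. Hence (2) also holds in the $G_\omega$-norm, after $\kappa$ is changed by a factor depending on $q$ and the eigenvalue bounds.

Let $f=\|F^K\|$. The claimed exponent is at most one, so we may assume $f^2\ge C_2/K$ for a sufficiently large constant $C_2\ge2C_1$. Lemma A.2(iv) then gives

$$r^2\ge\frac{f^2\sqrt K}{2C_1}\ge K^{-1/2}.\tag{8}$$

Put $x=u^{K+1}$ and

$$\nu=-d^K-F^K-\eta_{K+1}g(u^K).$$

This vector is normal to $U$ at $x$. By Lemma A.2(ii), $\|\nu\|\ge f-CK^{-1/2}\ge f/2$ when $C_2$ is large enough.

Let $y=F(x)+\nu$ and $\sigma=\|y\|+M\max_{i\ge K/4}\eta_{i+1}$. Since $F$ is $2$-Lipschitz, Lemma A.2(ii) and (8) give

$$\sigma\le C(\|d^K\|+K^{-1})\le CrK^{-1/2}.\tag{9}$$

Write $r_i=\|u^i-x\|$. For $K/4\le i\le K$, the variational inequality of the projection gives

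$$\begin{aligned}
r_{i+1}^2&\le\big\langle u^i-F^i-\eta_{i+1}g(u^i)-x,\ u^{i+1}-x\big\rangle\\
&=\big\langle (I-F)u^i-(I-F)x+\nu-y-\eta_{i+1}g(u^i),\ u^{i+1}-x\big\rangle\\
&\le r_ir_{i+1}-\kappa\|\nu\|r_{i+1}^q+\sigma r_{i+1}.
\end{aligned}$$

The last line uses the non-expansiveness of $I-F$ and (2). Thus, whenever $r_{i+1}>0$,

$$r_i\ge r_{i+1}+\kappa\|\nu\|r_{i+1}^{q-1}-\sigma .\tag{10}$$

Suppose that $\kappa\|\nu\|r^{q-1}\ge2\sigma$, and choose $i_1\in[K/2,K+1]$ with $r_{i_1}=r$. Backward induction in (10) shows that, for $K/4\le i<i_1$,

$$r_i\ge r\qquad\text{and}\qquad r_i\ge r_{i+1}+\tfrac12\kappa\|\nu\|r^{q-1}.$$

Since $r_i\le R$, this forces $\kappa\|\nu\|r^{q-1}\le C/K$.

In either case, therefore, $\kappa\|\nu\|r^{q-1}\le C(\sigma+K^{-1})$. With (8), (9) and $\|\nu\|\ge f/2$, we obtain $fr^{q-2}\le CK^{-1/2}$. Substituting $r\ge cfK^{1/4}$ from (8) gives $f^{q-1}\le CK^{-q/4}$, that is, $f^2\le CK^{-q/(2q-2)}$. ∎

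## Appendix B: Proof of Theorem 3.2

Here all norms and inner products are Euclidean. With $\ell\equiv0$, the iteration is $u^{k+1}=P((1-\beta)u^k+\beta\mathcal Du^k)$, and $\mathcal R_K=\alpha^2|u^K-\mathcal Du^K|^2$.

The idea is to build a linear trajectory that enters a half-space only near time $K$. Inside this half-space, the operator acquires a component that the projection cancels.

Let $K\ge K_0=\max\{625,1/\beta\}$ and $m\ge1$. Put

$$\epsilon=\tfrac12\sqrt{\beta/K},\qquad \delta=\tfrac1{10}K^{-1/(2m+2)},\qquad \Delta=\frac{\delta^2}{128},\qquad t_0=\lceil\delta/\epsilon\rceil .$$

Then $1\le\delta/\epsilon\le K/5$, so $t_0\le2\delta/\epsilon$.

### B.1 A linear trajectory with a late maximum

**Lemma B.1.** *There are unit vectors $\bar x,v\in\mathbb R^{2m+1}$, with $\bar x$ independent of $K$, and a matrix $Q$ of norm at most one, with the following property. For $A=(1-\beta)I+\beta Q$ and $\psi_k=\langle v,A^k\bar x\rangle$,*

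$$\psi_K\ge\Delta,\qquad \psi_k\le\psi_K\ \ (0\le k\le K),\qquad \psi_k\le\psi_K-\Delta\ \ (0\le k\le K-t_0).$$

*Proof.* For frequencies $\theta_1,\dots,\theta_m\in[\epsilon/2,\epsilon]$, define

$$H(t)=\Big(\frac1m\sum_{j=1}^m\operatorname{dist}(\theta_jt,2\pi\mathbb Z)^2\Big)^{1/2}.$$

We first choose them so that

$$H(t)\ge\delta/2\qquad(\delta/\epsilon\le t\le\delta^2K).\tag{11}$$

For $t\le\pi/\epsilon$, this holds for every choice. For the remaining $t$, draw the $\theta_j$ independently and uniformly. When $t\ge\pi/\epsilon$, the density of $\theta_jt$ modulo $2\pi$ is at most $\frac1{2\pi}+\frac2\pi<1$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so

$$\Pr\big(H(t)\le2\delta\big)\le(10\delta)^m .$$

If the interval $[\pi/\epsilon,\delta^2K]$ is nonempty, it contains at most $\delta K\epsilon$ points $(\pi+j\delta)/\epsilon$ with integer $j\ge0$. Since $\delta K\epsilon(10\delta)^m=\sqrt\beta/20<1$, some choice of frequencies has $H>2\delta$ at all these points. The function $H$ is $\epsilon$-Lipschitz, so (11) follows.

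Identify $\mathbb R^{2m+1}$ with $\mathbb C^m\times\mathbb R$. Let $\lambda=1/(4K)$ and $\rho=1-\lambda$, and define

$$A=\operatorname{diag}(\rho e^{\mathrm i\theta_1},\dots,\rho e^{\mathrm i\theta_m},\rho^2),\qquad Q=I+(A-I)/\beta .$$

The matrix $Q$ has norm at most one if each diagonal entry $\zeta$ of $A$ satisfies $|1-\zeta|^2\le2\beta\operatorname{Re}(1-\zeta)$. For the complex entries, this follows from $|1-\zeta|^2\le\lambda^2+\epsilon^2\le2\beta\lambda$ and $\operatorname{Re}(1-\zeta)\ge\lambda$. For the real entry, it follows from $1-\rho^2\le2\beta$.

Take

$$\bar x=\tfrac1{\sqrt2}\big(m^{-1/2},\dots,m^{-1/2},1\big),\qquad v=\tfrac1{\sqrt2}\big(m^{-1/2}e^{\mathrm iK\theta_1},\dots,m^{-1/2}e^{\mathrm iK\theta_m},-1\big).$$

Since $3/4\le\rho^K\le e^{-1/4}$, we have $\psi_K=\frac12\rho^K(1-\rho^K)\ge\Delta$. For $t=K-k\in[0,K]$,

$$2(\psi_K-\psi_k)=(\rho^k-\rho^K)(\rho^k+\rho^K-1)+\frac{\rho^k}m\sum_j(1-\cos\theta_jt).$$

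Use $\rho^k-\rho^K\ge\frac34\lambda t$ and $1-\cos\phi\ge\frac2{\pi^2}\operatorname{dist}(\phi,2\pi\mathbb Z)^2$. They give

$$\psi_K-\psi_k\ge\frac1{32}\Big(\frac tK+H(t)^2\Big).$$

The right side is nonnegative. If $t\ge t_0$, then either $t\ge\delta^2K$ or (11) applies, and in both cases it is at least $\Delta$. ∎

### B.2 The operator

Write $u=(x,z)\in\mathbb R^{2m+1}\times\mathbb R$. For a scale $r\in(0,1]$, put

$$b=r(\psi_K-\Delta),\qquad\gamma=\frac1{2\sqrt{t_0}},\qquad w(x)=\max\{\langle v,x\rangle-b,0\},$$

and define

$$\mathcal D(x,z)=\big(Q(x-\gamma^2w(x)v),\ \gamma w(x)\big).\tag{12}$$

This map is non-expansive. Indeed, $w(x)-w(x')=\vartheta\langle v,x-x'\rangle$ for some $\vartheta\in[0,1]$, and $(1-\gamma^2\vartheta)^2+\gamma^2\vartheta^2\le1$. Also $\mathcal D(0)=0$, because $b\ge0$.

Start at $u^0=(r\bar x,0)$. Both sets $U$ used below contain every $(x,0)$ with $|x|\le r$, including the origin. Consequently all iterates, before and after projection, have norm at most $r$. Before projection, the step from $(x^k,z^k)$ gives

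$$\tilde x=Ax^k-\beta\gamma^2w(x^k)Qv,\qquad \tilde z=(1-\beta)z^k+\beta\gamma w(x^k).\tag{13}$$

Let $E_k=|x^k-rA^k\bar x|$. By Lemma B.1 and induction, $E_k=z^k=0$ for $k\le K-t_0+1$. The lemma also gives

$$w(x^k)\le r\Delta+E_k\quad(k\le K),\qquad w(x^K)\ge r\Delta-E_K .$$

In each case below we will verify that

$$E_{k+1}\le E_k+\tfrac32\gamma^2(r\Delta+E_k)\qquad(k<K).\tag{14}$$

Applying this over the last $t_0$ steps gives $r\Delta+E_K\le e^{3/8}r\Delta<\frac32r\Delta$. Hence (14) implies

$$w(x^K)\ge r\Delta/2.\tag{15}$$

### B.3 Proof of part (1)

Let $m=\lfloor n/2\rfloor-1$. If $n$ is odd, add a coordinate to $x$ on which $Q$, $\bar x$ and $v$ vanish. Take $r=1$ and

$$U=\{(x,z):|(x,z)|\le1,\ z\le0\}.$$

By induction, $\tilde z\ge0$ and the projection sends $(\tilde x,\tilde z)$ to $(\tilde x,0)$. Thus (13) implies (14).

The last coordinate of $\mathcal Du^K-u^K$ equals $\gamma w(x^K)$. By (15) and $\gamma^2\ge\epsilon/(8\delta)$,

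$$\mathcal R_K\ge\frac{\alpha^2\gamma^2\Delta^2}4\ge c\,\epsilon\delta^3\ge c\,K^{-\frac12-\frac3{2m+2}}.$$

Neither $U$ nor $u^0$ depends on $K$. To obtain a single instance, let $\omega=(Q,v,b,\gamma)$ range over the compact set of all matrices of norm at most one, all unit vectors $v$, and all $b,\gamma\in[0,1]$. Formula (12) is continuous in $(u,\omega)$. For every such $\omega$, it is non-expansive and fixes the origin. ∎

### B.4 Proof of part (2)

Take $m=\lceil\ln K\rceil$. Then $\delta\ge e^{-1/2}/10$, so $\gamma\Delta\ge cK^{-1/4}$. Define $r$, $a$ and $U$ by

$$r^{q-1}=\frac{\gamma\Delta}8,\qquad a=(1-r^q)^{1/q},\qquad U=\{(x,z):\chi(x,z)\le1\},$$

where $\chi(x,z)=|x|^q+|z+a|^q$.

We first check (2). By [16, Lemma 4], the function $|\cdot|^q$ exceeds its linearization at $x$ by at least $2^{2-q}|x'-x|^q$ at $x'$. Hence, for $u\in\partial U$ and $u'\in U$,

$$\langle\nabla\chi(u),u-u'\rangle\ge2^{3-3q/2}|u-u'|^q .$$

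Since $|\nabla\chi|\le q\sqrt2$ on $U$, inequality (2) holds with a constant depending only on $q$. Note also that $U$ contains $(x,0)$ whenever $|x|\le r$, and that $z\le1-a\le r^q$ on $U$.

Let $\nu=(\tilde x,\tilde z)-u^{k+1}$. Because $(\tilde x,0)\in U$, we have $|\nu|\le|\tilde z|$. Induction therefore gives

$$0\le z^k\le r^q,\qquad |\nu|\le\tilde z\le r^q+\gamma w(x^k).$$

If $\nu\ne0$, it is a positive multiple of $(|x|^{q-2}x,(z+a)^{q-1})$ evaluated at $(x,z)=u^{k+1}$. Here $|x|\le r$ and $(z+a)^{q-1}\ge a^q\ge1/2$. The $x$-component of $\nu$ therefore has norm at most

$$2r^{q-1}\big(r^q+\gamma w(x^k)\big)=\frac{\gamma^2\Delta}4\Big(\frac{r\Delta}8+w(x^k)\Big)\le\frac{\gamma^2}2(r\Delta+E_k).$$

Together with (13), this proves (14). By (15), the last coordinate of $\mathcal Du^K-u^K$ is

$$\gamma w(x^K)-z^K\ge\frac{\gamma r\Delta}2-r^q=3r^q .$$

Since $2q/(q-1)\le4$, we conclude that

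$$\mathcal R_K\ge9\alpha^2\Big(\frac{\gamma\Delta}8\Big)^{2q/(q-1)}\ge c\,K^{-q/(2q-2)}.\qquad∎$$

### B.5 Proof of part (3)

Let $\Omega$ be the set of matrices $Q$ of norm at most one, let $\mathcal Du=Qu$, and let $u^0$ be the first coordinate vector. Identify the first two coordinates with $\mathbb C$.

For a given $K$, let $Q$ act on this plane as $1+(\zeta-1)/\beta$ and as zero on its complement, where $\zeta=\rho e^{\mathrm i\epsilon}$ and $\rho$ is as in Lemma B.1. The projection is inactive, and

$$|u^K-\mathcal Du^K|=\rho^K|1-\zeta|/\beta\ge cK^{-1/2}.\qquad∎$$

## Appendix C: Proofs of the Propositions

**Proof of Proposition 3.1.** We use a shift operator and the Bernoulli-sum representation of KM coefficients, both familiar from [10], [11].

Index the coordinates by $0,\dots,K+1$. Set $(\mathcal Du)_i=u_{i+1}$ for $i\le K$ and $(\mathcal Du)_{K+1}=0$. Let $U=\{u:u_0=0,\ |u|\le1\}$. Along the iteration, the projection only resets coordinate $0$. Therefore

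$$u_1^K=\sum_{j=0}^Kb_ju^0_{j+1},\qquad\text{where}\quad\sum_{j=0}^Kb_j\zeta^j=\prod_{k=1}^K(1-\beta_k+\beta_k\zeta).$$

Choose $u^0_{j+1}=b_j/|b|$. Coordinate $0$ of $\mathcal Du^K-u^K$ then equals $|b|$. Since $|1-\beta_k+\beta_ke^{\mathrm i\phi}|^2\ge\cos^2(\phi/2)$, Parseval's identity gives

$$|b|^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2K}(\phi/2)\,d\phi=\binom{2K}K4^{-K}\ge\frac1{2\sqrt K}.\qquad∎$$

**Proof of Proposition 3.2.** We use the notation of Appendix A. All sums run over $h\le k<K$. Put $\Lambda=\sum\eta_{k+1}\ge c\ln(K/h)$ and $B^k=F^k+\eta_{k+1}g(u^k)$. Non-expansiveness of $P$ gives, for $x\in U$,

$$2\langle B^k,u^k-x\rangle\le\|u^k-x\|^2-\|u^{k+1}-x\|^2+\|B^k\|^2.\tag{16}$$

Non-expansiveness of $\mathcal D$ gives

$$\|F(u)-F(v)\|^2\le2\beta\langle F(u)-F(v),u-v\rangle.\tag{17}$$

Let $p$ attain $\varphi$, and take $x=p$ in (16). Use (17), convexity of $\ell$, and $\|B^k\|^2\le\|F^k\|^2/\beta+C\eta_{k+1}^2$. Summation yields $\sum\eta_{k+1}(\ell(u^k)-\varphi)\le C$. Jensen's inequality then gives the bound on the loss.

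For the residual, observe that $\sum\eta_{k+1}(a_k-a_{k+1})\le\eta_{h+1}R^2$ whenever $0\le a_k\le R^2$, because the weights decrease. Multiplying (5) by these weights and summing gives $\sum\eta_{k+1}\|F^k\|^2\le C/h$.

Doing the same in (16), with $x=\bar u$, gives $\sum\eta_{k+1}\langle F^k,u^k-\bar u\rangle\le C/h$. Since $\sum\eta_{k+1}(u^k-\bar u)=0$, inequality (17) implies

$$\sum\eta_{k+1}\|F^k-F(\bar u)\|^2\le C/h .$$

Hence $\Lambda\|F(\bar u)\|^2\le C/h$. ∎
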